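# Overlapping Aliases in System Identification: Assignable Information Matrices, Input Conditions, and Minimum Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The choice of input shapes the accuracy of an identified model. For a rational model with $d$ parameters, however, multisines whose frequencies remain distinct after sampling confine the information matrix to a subspace of dimension $d$. This letter shows that overlap after aliasing can remove the restriction entirely. For stable, strictly proper continuous-time systems with white output noise, a frequency set generates every positive definite information matrix if and only if its $k$th most populated aliased line receives at least $d+1-k$ frequencies, for $k=1,\dots,d$. The smallest such sets consist of a constant and $\lfloor (d+1)^2/4\rfloor-1$ sinusoids, and the smallest possible bandwidth is $d-1$ times the Nyquist frequency. Without bandwidth or peak constraints, the infimal power for a prescribed information matrix is also determined, in closed form for models of relative degree one. The amplitudes and phases depend on the true system, but the frequency conditions do not.

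*Index terms:* Experiment design; Undersampled systems; Multisine excitation.

## I. Introduction

The covariance of a prediction error estimator is governed by the information matrix, which is the object selected in input design. For a rational model with $d$ parameters and a known noise spectrum, the classical theory expresses this matrix as a linear function of the input spectrum. Only $d$ of its $d(d+1)/2$ degrees of freedom can then be influenced [4], [5]; see [6] for the corresponding structure of state covariances. Least costly and application-oriented designs [7], [8] therefore cannot in general match a desired information matrix, and must settle for one that dominates it.

Identification remains possible when the input extends beyond the Nyquist frequency. Aliased contributions can be separated using smoothness of the frequency response [3]. González, van Haren, Oomen and Rojas [1] show that the least-squares frequency response estimator is well defined and unbiased exactly when the input frequencies do not overlap after aliasing. Under that assumption, [2] treats multivariable systems and finite samples. It is also shown in [1] that parametric estimators can remain consistent under overlap. This raises the question of whether overlap is useful: *which information matrices does it make available, and at what cost?*

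Related ideas appear in other fields. Generalized holds use the intersample waveform to assign sampled dynamics [9], and coherent combination of aliases enters the capacity of sampled channels [10]. The least power that maintains a state covariance at all times by feedback is studied in [11]. The least energy that steers one state distribution to another is an optimal transport cost [12], which is explicit for Gaussian distributions [13]. The cost functional of Section IV is taken from that theory.

These works do not characterize the information matrices generated by a finite, open-loop multisine with overlap. The input conditions in [1], [2], [14] concern consistency or nonsingularity. For stable, strictly proper, single-input single-output systems with white output noise, this letter makes the following contributions.

- **C1** We give a necessary and sufficient condition for a frequency set to generate every positive definite information matrix, and find the least number of sinusoids in such a set. With $\lceil d/2\rceil$ further sinusoids, every positive definite matrix is the asymptotic covariance of a consistent prediction error estimator.
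- **C2** We find the exact bandwidth needed to generate every information matrix, even when the frequencies may depend on the target. For noninteger undersampling factors, we also compute the dimension spanned by the attainable matrices.
- **C3** With unrestricted bandwidth, we determine the infimal power for a prescribed information matrix, and show that every non-overlapping multisine is strictly improved by an overlapping one. For models of relative degree one, we obtain the power in closed form, together with its exact order as the sampling period tends to zero.

Section II states the problem. Section III treats the assignment of information matrices, and Section IV its cost. Examples are given in Section V, and conclusions in Section VI.

*Notation:* The differentiation operator is $p$. The conjugate, conjugate transpose and pseudoinverse are written $\bar{(\cdot)}$, $(\cdot)^{\mathsf H}$ and $(\cdot)^\dagger$. The Frobenius and nuclear norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. The $j$th unit vector is $e_j$, and $\mathbf 1$ is the vector of ones. We write $f\asymp g$ if $f/g$ stays between two positive constants.

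## II. Problem formulation

Consider the model
$$
G(p,\theta)=\frac{B(p)}{A(p)}=\frac{b_mp^m+\dots+b_0}{p^n+a_{n-1}p^{n-1}+\dots+a_0},\qquad m<n,
$$
whose $d=n+m+1$ coefficients form the vector $\theta$. The following assumption holds throughout.

**Assumption 2.1.** The system is $G(p,\theta_0)=B_0(p)/A_0(p)$, where $A_0$ is Hurwitz and coprime with $B_0$. Its steady-state output is measured at $t=h,\dots,Nh$, with additive zero-mean i.i.d. noise of variance $\sigma^2>0$.

The input is a real multisine
$$
u(t)=\sum_{\omega\in\Omega}c_\omega e^{\mathrm i\omega t},\qquad c_{-\omega}=\bar c_\omega ,
$$
where the *frequency set* $\Omega=-\Omega\subset\mathbb R$ is finite and zero coefficients are allowed. The number of sinusoids $M$ is the number of positive elements of $\Omega$. The input power is $P(u)=\sum_\omega|c_\omega|^2$.

The *aliased lines* are the distinct values of $z=e^{\mathrm i\omega h}$, $\omega\in\Omega$. The *multiplicity* of $z$ is the size of $\Omega_z=\{\omega\in\Omega:e^{\mathrm i\omega h}=z\}$. Conjugate lines have equal multiplicity. We list the lines $z_1,z_2,\dots$ with conjugates adjacent and with multiplicities
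$$
r_1\ge r_2\ge\cdots,
$$
and set $r_k=0$ beyond the end of the list. The non-overlapping condition of [1] is $r_1=1$.

Let $\psi(s)=\partial G(s,\theta)/\partial\theta$ at $\theta_0$, and let $\varphi(t)=\psi(p)u(t)$ in steady state. The information matrix, normalized to unit noise variance, is
$$
J(u)=\lim_{N\to\infty}\frac1N\sum_{k=1}^N\varphi(kh)\varphi^\top(kh).
$$
A real symmetric matrix is *attainable on $\Omega$* if it equals $J(u)$ for some choice of the $c_\omega$. We call $\Omega$ *universal* if every positive definite matrix is attainable on it.

We seek the universal frequency sets, and the infimal power
$$
P_h^\star(J)=\inf\{P(u):J(u)=J\},
$$
where $u$ ranges over all multisines.

**Remark 2.1.** As usual in locally optimal design, the coefficients $c_\omega$ may depend on $\theta_0$.

## III. Assigning the information matrix

We first express $J(u)$ in terms of the aliased lines. Define
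$$
\nu(s)=[1,s,\dots,s^{d-1}]^\top,\qquad V_z=\operatorname{span}_{\mathbb C}\{\psi(\mathrm i\omega):\omega\in\Omega_z\}.
$$
A family $(x_z)$ is called *admissible* if $x_z\in V_z$ and $x_{\bar z}=\bar x_z$ for every line $z$.

**Lemma 3.1.** *There is a nonsingular real matrix $S$ with $\psi(s)=S\nu(s)/A_0^2(s)$. Hence the values of $\psi$ at $d$ or fewer distinct points of the closed right half-plane are linearly independent. The matrices attainable on $\Omega$ are exactly those of the form*
$$
J=\sum_z x_zx_z^{\mathsf H},\qquad (x_z)\text{ admissible}. \tag{1}
$$

*Proof:* A parameter perturbation gives $\delta\theta^\top\psi=(A_0\,\delta B-B_0\,\delta A)/A_0^2$, and this numerator has degree at most $d-1$. If it vanishes, coprimeness implies that $A_0$ divides $\delta A$. Since $\deg\delta A<n$, we get $\delta A=\delta B=0$. This gives the nonsingular Sylvester matrix $S$, and independence follows from the Vandermonde determinant.

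Next, $\varphi(kh)=\sum_zx_zz^k$, where
$$
x_z=\sum_{\omega\in\Omega_z}c_\omega\psi(\mathrm i\omega). \tag{2}
$$
Cross terms between distinct lines average to zero, which gives (1). Conversely, write an admissible family in the form (2) with arbitrary complex coefficients. Replacing $c_\omega$ by $(c_\omega+\bar c_{-\omega})/2$ preserves every $x_z$ and makes $u$ real. ∎

Without overlap, each $x_z$ is a multiple of a single $\psi(\mathrm i\omega)$. The matrix $X=S^{-1}J(u)S^{-\top}$ then satisfies
$$
X_{j+1,l}+X_{j,l+1}=0,\qquad 1\le j,l<d. \tag{3}
$$
These relations define the classical subspace of dimension $d$. They hold however far the frequencies extend beyond $\pi/h$.

### A. Conditions on the input frequencies

Theorem 3.1 and its corollaries form Contribution C1.

**Theorem 3.1.** *Let $1\le\rho\le d$. Every positive semidefinite matrix of rank at most $\rho$ is attainable on $\Omega$ if and only if*
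$$
r_k\ge d+1-k,\qquad k=1,\dots,\rho. \tag{4}
$$
*The set $\Omega$ is universal if and only if (4) holds with $\rho=d$.*

*Proof: Necessity.* Fix $k\le\rho$ and take $J=\sum_{j=1}^k\psi(j)\psi^\top(j)$, which has rank $k$. In a representation (1), each $x_z$ lies in the range of $J$, namely $\operatorname{span}_{\mathbb C}\{\psi(1),\dots,\psi(k)\}$. The points $1,\dots,k$ are not on the imaginary axis. By Lemma 3.1, this range therefore meets $V_z$ only at zero whenever $|\Omega_z|\le d-k$. At least $k$ of the $x_z$ must be nonzero, so $r_k\ge d+1-k$.

*Sufficiency.* Let $\mathcal Z_k$ consist of $z_1,\dots,z_k$ and their conjugates. We show by induction on $k\le\rho$ that every real $R\succeq0$ of rank at most $k$ has a representation (1) supported on $\mathcal Z_k$. The case $k=0$ is trivial. For the induction step we may assume that the complex range $W$ of $R$ has dimension exactly $k$. Note that $\dim V_{z_k}=\min(r_k,d)$.

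Suppose first that $z_k\notin\mathcal Z_{k-1}$. By (4), there is a nonzero $x\in V_{z_k}\cap W$. If $z_k$ is real, this intersection is invariant under conjugation, so we take $x$ real and set $D=xx^\top$. Otherwise we set $D=xx^{\mathsf H}+\bar xx^\top$. In both cases $D$ is real, nonzero and positive semidefinite, with range in $W$. Hence the largest $t$ with $R-tD\succeq0$ is positive, and for this $t$ the matrix $R-tD$ has rank at most $k-1$. Put $x_{z_k}=\sqrt t\,x$, assign its conjugate to $\bar z_k$, and apply the induction hypothesis to $R-tD$.

Suppose now that $z_k\in\mathcal Z_{k-1}$. Then $z_k=\bar z_{k-1}$, and neither line is in $\mathcal Z_{k-2}$. The two lines share one vector, which must therefore lower the rank by two. Since $r_k=r_{k-1}\ge d+2-k$, we have $\dim(V_{z_k}\cap W)\ge2$. A complex quadratic form on a space of dimension at least two has a nontrivial zero. After scaling, we thus find $x\in V_{z_k}\cap W$ with
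$$
x^\top R^\dagger x=0,\qquad x^{\mathsf H}R^\dagger x=1.
$$
These equations say that $w=(R^\dagger)^{1/2}x$ and $\bar w$ are orthonormal vectors in $W$. If $\Pi$ is the orthogonal projector onto $W$, then
$$
R-xx^{\mathsf H}-\bar xx^\top=R^{1/2}(\Pi-ww^{\mathsf H}-\bar ww^\top)R^{1/2}.
$$
This matrix is real and positive semidefinite, with rank $k-2$. Put $x_{z_k}=x$ and $x_{z_{k-1}}=\bar x$, and represent the remainder on $\mathcal Z_{k-2}$.

*Universality.* In (1), $\operatorname{tr}J=\sum_z\|x_z\|^2$. By compactness, the attainable set is closed. It therefore contains all positive definite matrices if and only if it contains all positive semidefinite ones. ∎

Condition (4) involves only the multiplicities. A single frequency set thus serves every system with $d$ parameters, and the proof computes its coefficients in at most $d$ steps.

**Corollary 3.1.** *For every $h>0$, the least number of sinusoids in a universal set is*
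$$
M_{\min}=\lfloor(d+1)^2/4\rfloor-1 .
$$

*Proof:* Let $\Omega$ be universal. A conjugate pair in positions $k,k+1$, with $k\le d$, has $r_{k+1}\ge d+1-k$. This exceeds by one the value $d-k$ required in position $k+1$. Only the lines $\pm1$ can be real, so there are at least $\lceil d/2\rceil-1$ such pairs. Hence
$$
2M+1\ge\sum_kr_k\ge\frac{d(d+1)}2+\Big\lceil\frac d2\Big\rceil-1=2\Big\lfloor\frac{(d+1)^2}4\Big\rfloor-1 .
$$
For odd $d$, equality is achieved by $\omega=0$ together with conjugate pairs of multiplicities $3,5,\dots,d$. For even $d$, take $\omega=0,\pm\pi/h$ and conjugate pairs of multiplicities $4,6,\dots,d$. Both sets satisfy (4). ∎

A nonsingular information matrix ensures only local identifiability. A few more sinusoids make it global. Let $\Theta$ be a compact set of parameters of stable models, with $\theta_0$ in its interior, and let $\hat\theta_N$ minimize the sum of squared steady-state prediction errors over $\Theta$.

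**Corollary 3.2.** *There is a frequency set with $M_{\min}+\lceil d/2\rceil$ sinusoids, depending only on $d$ and $h$, with the following property. For every $\Sigma\succ0$, the coefficients can be chosen so that $\hat\theta_N\to\theta_0$ almost surely and $\sqrt N(\hat\theta_N-\theta_0)\to\mathcal N(0,\Sigma)$ in distribution.*

*Proof:* Take a minimal universal set. Let $u_0$ consist of $\lceil d/2\rceil$ nonzero sinusoids that overlap neither with each other, nor with their own negatives, nor with this set. For small $\varepsilon>0$, choose $u_1$ on the universal set with $J(u_1)=\sigma^2\Sigma^{-1}-\varepsilon^2J(u_0)$. By (1), the input $u=u_1+\varepsilon u_0$ has $J(u)=\sigma^2\Sigma^{-1}$.

A minimizer $\theta$ of the limiting cost reproduces the noiseless output on every aliased line. Thus $BA_0-B_0A$, of degree at most $d-1$, vanishes at the $d$ or more points $\mathrm i\omega$ excited by $u_0$. It is therefore zero, and coprimeness gives $\theta=\theta_0$.

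We now use [15, Thms. 6 and 7]. These concern least squares over a compact set, with i.i.d. noise of finite variance, and require uniform convergence of the averaged products of the predictor and its first two derivatives. They give strong consistency if the limiting cost has a unique minimizer, and asymptotic normality with covariance $\sigma^2J^{-1}$ if moreover $\theta_0$ is interior and $J\succ0$. The uniform convergence holds here because the predictor is a finite sum of sinusoids with coefficients smooth in $\theta$. ∎

### B. Conditions on the bandwidth

Now let the frequencies be chosen freely in $[-\omega_B,\omega_B]$, possibly depending on the target. Define the *undersampling factor* $\eta=h\omega_B/\pi$. The next result is Contribution C2.

**Theorem 3.2.**

*(a) If $\eta\ge d-1$, the band contains a universal set. If $\eta<d-1$, there is a nonempty open set of positive definite matrices that no multisine in the band attains.*

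*(b) If $\eta>0$ is not an integer, the information matrices of multisines in the band span a space of dimension*
$$
\frac{d(d+1)}2-\frac{\mu(\mu+1)}2,\qquad \mu=\max\{d-1-2\lfloor\eta\rfloor,\,0\}. \tag{5}
$$

*Proof:* (a) If $\eta\ge d-1$, the band contains the symmetric set $\{(d-1-2j)\pi/h\}_{j=0}^{d-1}$, which forms one line of multiplicity $d$. Every other point of the unit circle has at least $d-1$ preimages in the band. Hence (4) can be met.

If $\eta<d-1$, all multiplicities are at most $d-1$. For each line $z$, define $\gamma\in\mathbb C^d$ by
$$
\gamma^\top\nu(s)=\prod_{\omega\in\Omega_z}\frac{s-\mathrm i\omega}{1-\mathrm i\omega}.
$$
The coefficients of each factor have $1$-norm at most $\sqrt2$, so $\|\gamma\|^2\le2^{d-1}$. Moreover $\gamma^\top\mathbf 1=1$, and $y=S^{-1}x_z$ satisfies $\gamma^\top y=0$. With $L=I-\mathbf 1e_1^\top$, this gives $y_1=-\gamma^\top Ly$, and so $|y_1|^2\le2^{d-1}\|Ly\|^2$. Summing over $z$ shows that $X=S^{-1}J(u)S^{-\top}$ obeys
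$$
X_{11}\le2^{d-1}\operatorname{tr}(LXL^\top).
$$
Since $L\mathbf 1=0$, every positive definite $X$ close enough to $\mathbf 1\mathbf 1^\top$ violates this inequality.

(b) We count the real symmetric $\Lambda$ with $\operatorname{tr}(\Lambda J(u))=0$ for all $u$ in the band. By (1), this means that $x^{\mathsf H}\Lambda x=0$ for all $x\in V_z$ when $z$ is not real, and for all real $x\in V_z$ when $z$ is real. By polarization, it is equivalent to
$$
\psi^{\mathsf H}(\mathrm i\omega')\Lambda\psi(\mathrm i\omega)=0
$$
for all $\omega,\omega'$ in the band with $\omega-\omega'=2\pi j/h$, $j\in\mathbb Z$. Since $\eta$ is not an integer, there are infinitely many such pairs for each $|j|\le\lfloor\eta\rfloor$, and none for larger $|j|$.

The map $\Lambda\mapsto f(s,t)=\nu^\top(s)S^\top\Lambda S\nu(t)$ is a linear bijection onto the real symmetric polynomials of degree less than $d$ in each variable. The condition above reads $f(\mathrm i\omega,-\mathrm i\omega')=0$. It holds exactly when $f$ is divisible by
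$$
\prod_{|j|\le\lfloor\eta\rfloor}(s+t-2\pi\mathrm ij/h).
$$
This product is real and symmetric, with degree $2\lfloor\eta\rfloor+1$ in each variable. The quotient is thus an arbitrary real symmetric polynomial of degree less than $\mu$ in each variable. These polynomials form a space of dimension $\mu(\mu+1)/2$. ∎

For $\eta<1$, formula (5) recovers the classical value $d$. Slower sampling first removes the linear relations among the entries of $J$, and all are gone once $\eta>\lfloor d/2\rfloor$. The remaining inequality restrictions disappear at $\eta=d-1$.

## IV. From assignability to minimum power

Let $(A_c,b_c)$ be the controllable companion pair with
$$
g(s):=(sI-A_c)^{-1}b_c=[1,s,\dots,s^{2n-1}]^\top/A_0^2(s).
$$
Then $\psi=Cg$ with $C=[S\;\;0]$. Define
$$
F=e^{A_ch},\qquad Q=\int_0^he^{A_ct}b_cb_c^\top e^{A_c^\top t}\,\mathrm dt\succ0 .
$$
For real $X\succeq0$ of size $2n$, let $H=X^{1/2}Q^{-1}FX^{1/2}$ and
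$$
E(X)=\operatorname{tr}\big(Q^{-1}(X+FXF^\top)\big)-2\|H\|_* . \tag{6}
$$
This is the Gaussian transport cost of returning a random state with covariance $X$ to the same covariance in time $h$ by feedback [12], [13]. Theorem 4.1 shows that the same quantity governs a single deterministic, open-loop multisine. Together with Theorem 4.2, it forms Contribution C3.

**Theorem 4.1.** *For every $h>0$ and $J\succeq0$,*
$$
P_h^\star(J)=\frac1h\inf\{E(X):X\succeq0,\ CXC^\top=J\}. \tag{7}
$$
*In particular, $P_h^\star(J)=E(S^{-1}JS^{-\top})/h$ if $m=n-1$. The value $P_h^\star(J)$ is approached by multisines that have at most $2n$ aliased lines and information matrix exactly $J$. If $J\ne0$, no multisine achieves it.*

*Proof:* The maximum of $\operatorname{tr}(K^\top H)$ over real contractions $K$ is $\|H\|_*$, attained at an orthogonal polar factor of $H$. Since $\det F>0$, we have $\det H\ge0$, and this factor can be taken in $\mathrm{SO}(2n)$. Expanding the square therefore gives
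$$
E(X)=\min_{U^\top U=I}\big\|Q^{-1/2}(X^{1/2}U-FX^{1/2})\big\|_{\rm F}^2, \tag{8}
$$
with a minimizer in $\mathrm{SO}(2n)$.

*Lower bound.* Let $J(u)=J$, and let $\xi_k$ be the steady-state value of $g(p)u$ at $t=kh$. Then
$$
\xi_{k+1}-F\xi_k=\int_0^he^{A_c(h-t)}b_c\,u(kh+t)\,\mathrm dt .
$$
The minimum-energy formula of linear control gives
$$
\int_0^hu^2(kh+t)\,\mathrm dt\ge\|Q^{-1/2}(\xi_{k+1}-F\xi_k)\|^2. \tag{9}
$$
Let $X$ and $Y$ be the limiting averages of $\xi_k\xi_k^\top$ and $\xi_{k+1}\xi_k^\top$. Then $CXC^\top=J$ and $\left[\begin{smallmatrix}X&Y\\Y^\top&X\end{smallmatrix}\right]\succeq0$. The latter implies $Y=X^{1/2}KX^{1/2}$ for a contraction $K$. Averaging (9) yields
$$
hP(u)\ge\operatorname{tr}\big(Q^{-1}(X+FXF^\top)\big)-2\operatorname{tr}(K^\top H)\ge E(X).
$$

*Upper bound.* For $|z|=1$, the functions $e^{\mathrm i\omega t}/\sqrt h$ with $e^{\mathrm i\omega h}=z$ form an orthonormal basis of $L^2[0,h]$. For these frequencies,
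$$
\int_0^he^{A_c(h-t)}b_ce^{\mathrm i\omega t}\,\mathrm dt=(zI-F)g(\mathrm i\omega).
$$
Let $\Gamma_B(z)$ be the sum of $g(\mathrm i\omega)g^{\mathsf H}(\mathrm i\omega)$ over those with $|\omega|\le\omega_B$. Parseval's identity gives $(zI-F)\Gamma_B(z)(zI-F)^{\mathsf H}\to hQ$ as $\omega_B\to\infty$. Hence $\Gamma_B(z)$ is eventually invertible, and
$$
\Gamma_B^{-1}(z)\to h^{-1}(zI-F)^{\mathsf H}Q^{-1}(zI-F). \tag{10}
$$

Fix a feasible $X$, and any $U\in\mathrm{SO}(2n)$ with $2n$ distinct nonreal eigenvalues $z$. Choose orthonormal eigenvectors with $w_{\bar z}=\bar w_z$. Define a real multisine by
$$
c_\omega=g^{\mathsf H}(\mathrm i\omega)\,\Gamma_B^{-1}(z)\,X^{1/2}w_z,\qquad e^{\mathrm i\omega h}=z,\quad|\omega|\le\omega_B. \tag{11}
$$
Then $x_z=CX^{1/2}w_z$ in (2), so $J(u)=CXC^\top=J$ exactly. By (10) and $Uw_z=zw_z$,
$$
P(u)=\sum_zw_z^{\mathsf H}X^{1/2}\Gamma_B^{-1}(z)X^{1/2}w_z\;\to\;\frac1h\big\|Q^{-1/2}(X^{1/2}U-FX^{1/2})\big\|_{\rm F}^2 .
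$$
Every element of $\mathrm{SO}(2n)$ is orthogonally similar to a direct sum of $n$ plane rotations. Perturbing the angles shows that the matrices $U$ used here are dense in $\mathrm{SO}(2n)$. With (8), this proves (7).

*Nonattainment.* Let $J(u)=J\ne0$, and pick a line with $x_z\neq0$. Add $d$ new frequencies to $\Omega_z$, and their negatives to $\Omega_{\bar z}$, all with zero coefficients. On each line, replace the coefficients by the unique minimum-norm solution of (2). This preserves $J(u)$ and, by uniqueness, conjugate symmetry.

On the line $z$, the new coefficients have the form $\psi^{\mathsf H}(\mathrm i\omega)\lambda$ with $\lambda\ne0$. By Lemma 3.1, at most $d-1$ of them vanish. They therefore differ from the old ones, and the power is strictly smaller. ∎

The last construction produces overlap, since at least two coefficients on the line $z$ are nonzero. Rescaling it to the original power gives the information matrix $(1+\delta)J(u)$ for some $\delta>0$. Thus, at every sampling period, each nonzero non-overlapping multisine is strictly improved by an overlapping one of equal power and possibly larger bandwidth.

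If $m=n-1$, $J\succ0$, and the polar factor of $H$ has distinct eigenvalues, no perturbation is needed. These eigenvalues are then the optimal aliased lines, and (11) distributes the power over their aliases.

**Remark 4.1.** For $J\succ0$, requiring consistency as in Corollary 3.2 does not change (7). The feasible set is convex and contains a positive definite matrix, and $E$ is continuous, so we may take $X\succ0$. Let $X_0$ be the sampled state covariance produced by the input $u_0$ of that corollary. Apply (11) to $X-\varepsilon^2X_0$, with eigenvalues that avoid the lines of $u_0$. Then add $\varepsilon u_0$ and let $\varepsilon\to0$.

All information matrices are available for every $h$, but most become expensive under fast sampling. The rate is determined by the first relation in (3) that the target violates.

**Theorem 4.2.** *Let $m=n-1$, fix $J\succ0$, and put $X=S^{-1}JS^{-\top}$. Let $\kappa\in\{1,\dots,d\}$ be the largest integer such that (3) holds for all $j,l<\kappa$. Then*
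$$
P_h^\star(J)\asymp h^{-2(d-\kappa)}\qquad\text{as }h\to0 .
$$

*Proof:* Here $d=2n$, $b_c=e_d$, and $e_j^\top A_c=e_{j+1}^\top$ for $j<d$. The $j$th entry of $e^{A_ct}b_c$ is thus $t^{d-j}/(d-j)!+O(t^{d-j+1})$. With $D=\operatorname{diag}(h^{d-1},\dots,h,1)$, the matrix $h^{-1}D^{-1}QD^{-1}$ converges to the Gram matrix of these scaled monomials on $[0,1]$, which is positive definite. Substituting $T=X^{1/2}UX^{-1/2}$ in (8) gives
$$
P_h^\star(J)\asymp\min_{TXT^\top=X}\ \sum_{j=1}^dh^{-2(d-j+1)}\|e_j^\top(T-F)\|^2. \tag{12}
$$

For the upper bound, note that the leading block of $A_cX$ of size $\kappa-1$ is skew-symmetric, by the definition of $\kappa$. Its first $\kappa-1$ rows therefore extend to a skew-symmetric $d\times d$ matrix $Z$. The matrix $K=ZX^{-1}$ shares its first $\kappa-1$ rows with $A_c$, and $KX+XK^\top=0$. Hence $T=e^{Kh}$ is feasible in (12), and $e_j^\top K^l=e_j^\top A_c^l$ whenever $j+l\le\kappa$. It follows that $e_j^\top(T-F)=O(h^{\kappa-j+1})$ for $j\le\kappa$, and this bound is trivial for $j>\kappa$. Each term of (12) is then $O(h^{-2(d-\kappa)})$.

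For the lower bound, let $T$ be a minimizer in (12) and put $\Delta=T-F$. The first $\kappa$ rows of $\Delta$ are $O\big(h^{d-\kappa+1}\sqrt{P_h^\star(J)}\big)$. The feasible $T$ form a bounded set, so the same estimate holds for the leading $\kappa\times\kappa$ block of
$$
\Delta XT^\top+FX\Delta^\top=X-FXF^\top=-h(A_cX+XA_c^\top)+O(h^2).
$$
That block of $A_cX+XA_c^\top$ is nonzero. For $\kappa<d$ this follows from the maximality of $\kappa$, and for $\kappa=d$ it holds because $A_c$ is Hurwitz and $X\ne0$. Therefore $h=O\big(h^{d-\kappa+1}\sqrt{P_h^\star(J)}\big)$, which is the required bound. ∎

For relative degree one, the classical subspace (3) thus consists of exactly those positive definite targets whose cost remains bounded as $h\to0$. A generic target costs of the order of $h^{-2(d-1)}$, so the additional freedom is mainly of use under slow sampling.

## V. Examples

The examples below are evaluated analytically from the preceding results.

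### A. Uncorrelated estimates for a first-order system

Let $G(p,\theta)=b/(p+a)$, with $\theta=[a,b]^\top$, $\theta_0=[1,1]^\top$ and $h=\pi$. Then $\psi(s)=[-(s+1)^{-2},\,(s+1)^{-1}]^\top$. Every non-overlapping multisine gives $J_{12}=-J_{11}$, so none makes the two estimates asymptotically uncorrelated.

The set $\Omega=\{0,\pm1\}$ has multiplicities $(2,1)$ and is universal. For example,
$$
u(t)=\frac{1+4\cos t+2\sin t}{\sqrt2}\quad\text{gives}\quad\varphi(kh)=\frac1{\sqrt2}\begin{bmatrix}-1\\1\end{bmatrix}+\frac{(-1)^k}{\sqrt2}\begin{bmatrix}1\\1\end{bmatrix},
$$
and hence $J(u)=I$. A model reproduces the sampled output only if $b=a$ and $b(4a-2)=a^2+1$. The solutions are $a=1$ and $a=-1/3$, so this input also identifies the system among all stable models.

Its power is $5.5$, whereas (7) gives $P_\pi^\star(I)\approx3.36$. The infimum is approached using the aliases of a single frequency near $0.51$ rad/s.

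### B. The Rao–Garnier system

The benchmark used in [1] has $n=4$, $m=1$ and $d=6$. Non-overlapping inputs reach $6$ of the $21$ dimensions. By (5), this number becomes $15$, $20$ and $21$ as $\eta$ passes $1$, $2$ and $3$. For $h=0.5$ s, every information matrix is attainable if and only if $\omega_B\ge10\pi$ rad/s.

At this sampling period, a universal set with the minimum of $11$ sinusoids consists of zero and the following frequencies in rad/s, with their negatives:
$$
2\pi;\qquad \tfrac{\pi}{3},\ \tfrac{11\pi}{3},\ \tfrac{13\pi}{3},\ \tfrac{23\pi}{3};\qquad \pi,\ 3\pi,\ 5\pi,\ 7\pi,\ 9\pi,\ 11\pi .
$$
Its multiplicities are $(6,6,4,4,2,1)$, which satisfy (4).

## VI. Conclusions

For stable, strictly proper rational systems with white output noise, overlap after aliasing allows the entire information matrix to be assigned. A condition on the alias multiplicities decides when a frequency set has this property, and the required number of sinusoids and bandwidth have been found exactly. With unrestricted bandwidth, the infimal power is a transport cost that explicit multisines approach. The designs are local in the true parameters and place no bound on the peak input. Peak constraints, designs robust to an uncertain $\theta_0$, and multivariable systems remain to be studied.

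## References

[1] R. A. González, M. van Haren, T. Oomen, and C. R. Rojas, "Sampling in parametric and nonparametric system identification: Aliasing, input conditions, and consistency," *IEEE Control Syst. Lett.*, vol. 8, pp. 2415–2420, 2024.

[2] R. A. González, K. Classens, C. R. Rojas, T. Oomen, and H. Hjalmarsson, "Finite sample MIMO system identification with multisine excitation: Nonparametric, direct, and two-step parametric estimators," arXiv:2510.26929, 2025.

[3] M. van Haren, L. Mirkin, L. Blanken, and T. Oomen, "Beyond Nyquist in frequency response function identification: Applied to slow-sampled systems," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[4] G. C. Goodwin and R. L. Payne, *Dynamic System Identification: Experiment Design and Data Analysis*. Academic Press, 1977.

[5] M. B. Zarrop, *Optimal Experiment Design for Dynamic System Identification*. Springer, 1979.

[6] T. T. Georgiou, "The structure of state covariances and its relation to the power spectrum of the input," *IEEE Trans. Autom. Control*, vol. 47, 2002.

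[7] X. Bombois, G. Scorletti, M. Gevers, P. M. J. Van den Hof, and R. Hildebrand, "Least costly identification experiment for control," *Automatica*, vol. 42, 2006.

[8] H. Hjalmarsson, "System identification of complex and structured systems," *Eur. J. Control*, vol. 15, 2009.

[9] P. T. Kabamba, "Control of linear systems using generalized sampled-data hold functions," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[10] Y. Chen, Y. C. Eldar, and A. J. Goldsmith, "Shannon meets Nyquist: Capacity of sampled Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] Y. Chen, T. T. Georgiou, and M. Pavon, "Optimal steering of a linear stochastic system to a final probability distribution, Part II," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[12] Y. Chen, T. T. Georgiou, and M. Pavon, "Optimal transport over a linear dynamical system," *IEEE Trans. Autom. Control*, vol. 62, 2017.

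[13] I. Olkin and F. Pukelsheim, "The distance between two random vectors with given dispersion matrices," *Linear Algebra Appl.*, vol. 48, 1982.

[14] M. Gevers, A. S. Bazanella, X. Bombois, and L. Mišković, "Identification and the information matrix: How to get just sufficiently rich?" *IEEE Trans. Autom. Control*, vol. 54, 2009.

[15] R. I. Jennrich, "Asymptotic properties of non-linear least squares estimators," *Ann. Math. Statist.*, vol. 40, pp. 633–643, 1969.
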